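# How Much Can a Closeness Test Gain over the Empirical Distance? A Sharp Answer for Arbitrary Discrepancies

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples does it take to decide whether two distributions are within a given tolerance? The known answers for distribution closeness testing (DCT) depend on the form of the discrepancy. We give an answer for every discrepancy that is Lipschitz in total variation, on any sample space, without convexity, symmetry or a triangle inequality. If DCT with gap $\delta$ is possible at every tolerance with $m$ samples, then the discrepancy between the empirical distributions is accurate to $2\delta$ with $O(m\log m/\delta)$ samples. A single norm-adaptive kernel discrepancy attains both the factor $\log m$ and the factor $1/\delta$. For convex discrepancies, the empirical distance is nearly optimal for certifying closeness at each individual pair. These results follow from a sharp resampling theorem. When the source may be perturbed by $\eta$ in total variation, $m$ observations stop distinguishing a population from its own $N$-point sample at $N\asymp(m/\eta)\log(1+\eta m)$.

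## 1 Introduction

DCT asks whether a discrepancy $d(P,Q)$ exceeds a tolerance $\epsilon$. Zhou et al. (2026) pose it for a general $d$ and propose the norm-adaptive maximum mean discrepancy (NAMMD), which divides the squared MMD by a function of the RKHS norms of the two distributions. They leave open how to select one kernel for several distribution pairs, and suggest optimizing an aggregate criterion. Each normalization, kernel family and aggregation rule defines a new discrepancy, and so a new sample complexity problem.

**Limits of the existing theory.** Sharp results are available for total variation (Valiant & Valiant, 2011; Canonne et al., 2022), and nearly sharp ones for Wasserstein and Besov metrics (Liang, 2019; Niles-Weed & Rigollet, 2022). Their proofs use the form of the distance. The general theorem of Valiant (2011) requires a finite domain and invariance under relabeling. A normalized, kernel-selected criterion is in general not label-invariant, not convex, and not a function of $P-Q$.

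One test is always available: evaluate $d$ on the empirical distributions. For entropy and total variation, the best estimators with $m$ samples match this *plug-in* method with about $m\log m$ samples (Jiao et al., 2015; Hao & Orlitsky, 2020). We determine how large such a gain can be for any Lipschitz discrepancy.

**A resampling threshold.** By the birthday bound, $m$ draws from an $N$-point sample of $P$ look like draws from $P$ once $N\gg m^2$. We show that perturbations of size $\eta$ lower this threshold to the order of
$$\Phi(m,\eta)=\frac m\eta\log(1+\eta m),\qquad \Phi(m,0)=m^2,$$
and no further (Theorem 2). A tolerant test is insensitive to small perturbations. It must therefore give the same answer on a population and on a sample of this size.

**Optimality of the plug-in test.** This has three main consequences.

- For every Lipschitz discrepancy, no method saves more than a factor $O(\log m/\delta)$ over the plug-in, up to a constant factor in the gap $\delta$ (Theorem 4). At fixed accuracy, the known logarithmic gains are the largest possible.
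- One norm-adaptive kernel discrepancy attains this factor at all small gaps (Theorem 5).
- For convex discrepancies, the comparison holds pair by pair, even against a test designed for that pair (Theorem 6).

The closest earlier result is the theorem of Valiant (2011), whose canonical tester is optimal up to a factor $n^{o(1)}$ at constant accuracy on $n$ points. Theorem 4 needs no symmetry, does not involve the domain size, and has the optimal overhead. Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Preliminaries

**Discrepancies.** To allow reference pairs, we work with tuples $\mathbf P=(P_1,\dots,P_k)$ of distributions on a measurable space. Ordinary DCT has $k=2$. A *discrepancy* is any real function $d$ on the set of all such tuples.

Sample sizes are counted per distribution, and all observations are independent. We write $\widehat{\mathbf P}_N$ for the tuple of empirical distributions of size $N$, and assume that the functions of $\widehat{\mathbf P}_N$ used below are measurable. Let
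$$\mathcal B_\eta(\mathbf P)=\{\mathbf P':\mathrm{TV}(P_i,P_i')\le\eta\text{ for all }i\},\qquad \omega(\eta)=\sup_{\mathbf P}\sup_{\mathbf P'\in\mathcal B_\eta(\mathbf P)}|d(\mathbf P)-d(\mathbf P')|.$$
We call $d$ *$L$-Lipschitz* if $\omega(\eta)\le L\eta$. We call it *convex* if it is a supremum of maps $\mathbf P\mapsto c+\sum_i\int f_i\,dP_i$ with bounded measurable $f_i$. Integral probability metrics with uniformly bounded witnesses have both properties.

**Distribution Closeness Testing.** DCT with tolerance $\epsilon$ and gap $\delta>0$ tests
$$H_0:d(\mathbf P)\le\epsilon\qquad\text{against}\qquad H_1:d(\mathbf P)\ge\epsilon+\delta .$$

**Definition 1.** Let $m^*(\delta)$ be the least $m\ge1$ such that, for every $\epsilon\in\mathbb R$, some test with sample size $m$ solves this problem with both error probabilities at most $1/3$. Let $N^*(\delta)$ be the least $N_0\ge1$ such that
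$$\Pr\big(|d(\widehat{\mathbf P}_N)-d(\mathbf P)|\ge\delta\big)\le1/3\quad\text{for all }N\ge N_0\text{ and all }\mathbf P .$$

Majority voting reduces the errors of a test to any fixed $\alpha$ at a constant-factor cost in $m$. Since $\Phi(Am,\eta)\le A^2\Phi(m,\eta)$ for $A\ge1$, this affects only constants below. The symbols $c$ and $C$ denote positive constants that depend only on their subscripts.

## 3 Plug-in DCT

**Testing Procedure.** The plug-in test rejects when $d(\widehat{\mathbf P}_N)\ge\epsilon+\delta$. For $N\ge N^*(\delta)$ it solves DCT with gap $2\delta$, so
$$m^*(2\delta)\le N^*(\delta).\tag{1}$$
A converse must deduce the accuracy of the plug-in from the existence of some other test. The next theorem makes this possible.

**Theorem 2 (resampling threshold).**

(i) *Let $\gamma\in(0,1)$, $m\ge1$, $\eta\in[0,1/2]$ and $N\ge C_\gamma\Phi(m,\eta)$. For every distribution $P$ there are random distributions $P^0\in\mathcal B_\eta(P)$ and $P^1\in\mathcal B_\eta(\widehat P_N)$, the latter defined jointly with $\widehat P_N$, such that*
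$$\mathrm{TV}\big(\mathbb E[(P^0)^{\otimes m}],\ \mathbb E[(P^1)^{\otimes m}]\big)\le\gamma .$$

(ii) *There is an absolute $c>0$ with the following property. If $m\ge1/c$, $0\le\eta\le c$ and $N\le c\,\Phi(m,\eta)$, then there are a distribution $P$ on $\mathbb N$ and a test with $m$ observations that separates $\mathcal B_\eta(P)$ from the union of the balls $\mathcal B_\eta(R)$ over all $N$-point empirical distributions $R$. Both of its errors are at most $1/4$.*

Repeated observations are what reveal that a source is a finite sample. In part (i), we add a small amount of mass to each source so that their patterns of repetition nearly agree in law. The added atoms are themselves drawn from $P$, so their locations reveal nothing.

**Transferring a Test to the Empirical Distribution.** We use part (i) in the following form.

**Lemma 3.** *Let $\alpha\in(0,1/4]$, $\eta\in[0,1/2]$ and $N\ge C_{\alpha,k}\Phi(m,\eta)$. Suppose a test with sample size $m$ rejects with probability at most $\alpha$ on $\mathcal B_\eta(\mathbf P)$, and with probability at least $1-\alpha$ on a set $\mathcal A$. Then any event on which $\mathcal B_\eta(\widehat{\mathbf P}_N)\subseteq\mathcal A$ has probability at most $2\alpha$.*

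## 4 Theoretical Analysis

We begin with the converse to (1).

**Theorem 4 (optimality of the plug-in).** *For every discrepancy, every $\delta>0$ and every $\eta\in[0,1/2]$,*
$$N^*\big(\delta+2\omega(\eta)\big)\le C_k\,\Phi\big(m^*(\delta),\eta\big).$$
*In particular, if $d$ is $L$-Lipschitz and $0<\delta\le L$, then*
$$m^*(2\delta)\ \le\ N^*(\delta)\ \le\ C_k\,\frac L\delta\;m^*(\delta/2)\,\log\big(1+m^*(\delta/2)\big).\tag{2}$$

Thus $m^*(\delta)=O(\delta^{-\beta})$ implies $N^*(\delta)=O(\delta^{-\beta-1}\log(1/\delta))$ for every Lipschitz discrepancy.

The case $k=1$ covers tolerant testing of an arbitrary property $\mathcal P$ of distributions, because $d(P)=\inf_{R\in\mathcal P}\mathrm{TV}(P,R)$ is $1$-Lipschitz. At fixed accuracy, the distance from the empirical distribution to $\mathcal P$ is an optimal estimator, up to one logarithm in the sample size and a constant factor in the error.

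**Sharpness.** The left side of (2) is attained up to constants by the difference of two Bernoulli means. For the right side, take distributions on $\mathbb N$ with masses $p_x$ and $q_x$, and let
$$F_\lambda(P,Q)=\frac14\sum_x\frac{(p_x-q_x)^2}{p_x+q_x+\lambda},\qquad\lambda>0.$$
This is the squared MMD of the kernel $\mathbb I[x=y]$, normalized by the regularized second-moment operator, in the spirit of Harchaoui et al. (2007). For $\beta\ge2$ and $u\in(0,1]$, define
$$K(u)=1+\frac{\beta-2}2\log\frac1u,\qquad\lambda(u)=\frac{u^\beta}{K(u)},\qquad d_\beta(P,Q)=\sup_{0<u\le1}\min\{u,F_{\lambda(u)}(P,Q)\}.$$

**Theorem 5.** *The discrepancy $d_\beta$ is symmetric and $2$-Lipschitz, and it vanishes exactly when $P=Q$. For each $\beta>2$, as $\delta\to0$,*
$$m^*(\delta)\asymp\delta^{-\beta}\qquad\text{and}\qquad N^*(\delta)\asymp\delta^{-\beta-1}\log(1/\delta).$$
*For $\beta=2$, we have $m^*(\delta)=O(\delta^{-2})$ and $N^*(\delta)=\Omega(\delta^{-3})$.*

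The overhead in (2) therefore cannot be improved by more than a constant.

**Certifying Closeness of a Given Pair.** To claim with statistical significance that two datasets *are* close, one must reject the hypothesis $d\ge\epsilon$. For convex discrepancies, the plug-in is nearly optimal for this task at every instance.

**Theorem 6.** *Let $d$ be convex and $L$-Lipschitz, let $\alpha\in(0,1/4]$ and $\eta\in[0,1/2]$, and put*
$$r_N=L\sqrt{\frac{k\log(1/\alpha)}{2N}},\qquad U_N=d(\widehat{\mathbf P}_N)+r_N .$$

(a) *For every $\mathbf P$, $\Pr(U_N\ge d(\mathbf P))\ge1-\alpha$.*

(b) *Suppose a procedure with sample size $m$ declares "close" with probability at most $\alpha$ whenever $d\ge\epsilon$, and with probability at least $1-\alpha$ throughout $\mathcal B_\eta(\mathbf P)$ for one particular $\mathbf P$. Then, under that $\mathbf P$ and for $N\ge C_{\alpha,k}\Phi(m,\eta)$,*
$$\Pr(U_N<\epsilon+L\eta+r_N)\ge1-2\alpha .$$

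The competing procedure may depend on $\mathbf P$, $\epsilon$ and $\eta$. The formula for $U_N$ uses none of them.

**Functionals without Continuity.** Robustness of the estimator can replace continuity of the target.

**Corollary 7.** *Let $T$ map distributions into a metric space, and let $\alpha\in(0,1/4]$ and $\eta\in[0,1/2]$. Suppose an estimator has the following property for every $P$: given $m$ observations from any $P'\in\mathcal B_\eta(P)$, it is within $\delta$ of $T(P)$ with probability at least $1-\alpha$. Then, for every $P$ and every $N\ge C_\alpha\Phi(m,\eta)$, $T(\widehat P_N)$ is within $2\delta$ of $T(P)$ with probability at least $1-2\alpha$.*

## 5 Applications

**Lower Bounds at a Prescribed Tolerance.** The discrepancy between two samples from one distribution already gives a lower bound for all tests.

**Corollary 8.** *Let $d$ be $L$-Lipschitz with $k=2$, let $0\le\epsilon\le L/2$, and let $\epsilon'>\epsilon$. Suppose $d(P,P)=0$ for some $P$, and that two independent $N$-point samples from $P$ satisfy $d(\widehat P_N,\widehat P_N')\ge\epsilon+\epsilon'$ with probability at least $1/2$. Then separating $d\le\epsilon$ from $d\ge\epsilon'$ with errors at most $1/3$ requires*
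$$m\ge c\Big(\sqrt N+\frac{\epsilon N}{L\log(1+N)}\Big).$$

For total variation on $n$ points and small $\epsilon'$, one may take $N\asymp n/\epsilon'^2$. When $1/\epsilon'$ is at most polynomial in $n$, this recovers the term $\epsilon n/(\epsilon'^2\log n)$ in the lower bound of Canonne et al. (2022).

**Kernel Selection.** For a kernel $0\le\kappa\le1$ with mean embeddings $\mu_P$ and $\mu_Q$, the discrepancy of Zhou et al. (2026) is
$$\mathrm{NAMMD}(P,Q;\kappa)=\frac{\|\mu_P-\mu_Q\|^2}{4-\|\mu_P\|^2-\|\mu_Q\|^2}.$$

**Corollary 9.** *For every family $\mathcal K$ of such kernels, (2) holds with $L=6$ for*
$$d_{\mathcal K}=\sup_{\kappa\in\mathcal K}\mathrm{NAMMD}(P,Q;\kappa),$$
*and with $L=12$ for the reference-pair criterion*
$$\sup_{\kappa\in\mathcal K}\big[\mathrm{NAMMD}(P_2,Q_2;\kappa)-\mathrm{NAMMD}(P_1,Q_1;\kappa)\big].$$
*It also holds with $L=12$ for any combination of averages, suprema and infima of such differences over kernels and a fixed number of pairs.*

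So, for all these aggregate criteria, optimizing the empirical criterion estimates the population optimum with a sample size within $O(\log m/\delta)$ of the best possible, in the sense of (2).

Selection itself can be expensive. Let $\mathcal K$ consist of the kernels $\exp(-\|A(x-y)\|^2)$ on $\mathbb R^D$. Two standard Gaussian samples of size $\lfloor D/2\rfloor$ are almost surely jointly linearly independent. Some $A$ then sends the first sample to $0$ and the second to a single arbitrarily distant point, so the empirical value of $d_{\mathcal K}$ is $1$. By Corollary 8, separating $d_{\mathcal K}\le1/4$ from $d_{\mathcal K}\ge3/4$ takes $\Omega(D/\log D)$ samples. For a fixed kernel, a constant number suffices.

## 6 Conclusion

For every Lipschitz discrepancy, the convergence of the empirical discrepancy determines the sample complexity of DCT up to a factor $\log m/\delta$ and a constant change in the gap. This factor is optimal. It comes from the resampling threshold $(m/\eta)\log(1+\eta m)$, which does not depend on the discrepancy or on the sample space.

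## References

- Barber, R. F. Is distribution-free inference possible for binary regression? *Electron. J. Stat.*, 2020.
- Bun, M., Desai, R., and Ferreira Pinto Jr., R. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
- Canonne, C., Jain, A., Kamath, G., and Li, J. The price of tolerance in distribution testing. *COLT*, 2022.
- Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- Gollakota, A., Klivans, A., and Kothari, P. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*, 2023.
- Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., and Smola, A. A kernel two-sample test. *JMLR*, 2012.
- Hao, Y. and Orlitsky, A. Data amplification: instance-optimal property estimation. *ICML*, 2020.
- Harchaoui, Z., Bach, F., and Moulines, E. Testing for homogeneity with kernel Fisher discriminant analysis. *NIPS*, 2007.
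- Hore, R. and Barber, R. F. Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862, 2026.
- Jiao, J., Venkat, K., Han, Y., and Weissman, T. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
- Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. Testing imprecise hypotheses. arXiv:2510.20717, 2025.
- Liang, T. Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730, 2019.
- Niles-Weed, J. and Rigollet, P. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- Orlitsky, A., Suresh, A. T., and Wu, Y. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.
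- Valiant, G. and Valiant, P. The power of linear estimators. *FOCS*, 2011.
- Valiant, P. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.
- Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- Zhou, Z., Peng, L., Tian, X., Gong, M., and Liu, F. Are two datasets close enough with statistical significance? A kernel distributional closeness testing approach. *ICML*, 2026. arXiv:2507.12843.

## Appendix A. Relevant Works

**General optimality results.** Valiant (2011) treats label-invariant properties that are continuous in total variation. The idea of spending a small perturbation to match moments appears there. His tester differs from the plug-in, and his theorem applies to a single pair of thresholds. Theorem 4 assumes tests at all tolerances, while Theorem 6 and Corollary 8 use only one test. Kania et al. (2025) give rates for tolerant testing in specific Gaussian and smooth models.

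**Resampling arguments.** Replacing a population by a sample of size about $m^2$ is an established lower-bound device (Gretton et al., 2012; Barber, 2020; Gollakota et al., 2023). Characterizations of non-tolerant testing by Rademacher complexity likewise have a quadratic gap (Bun et al., 2026). This device is the case $\eta=0$ of Theorem 2. Hore & Barber (2026) study distribution-free certificates of closeness for blurred total variation.

**Tools.** Moment matching for Poisson mixtures, and its duality with polynomial inequalities, come from Raskhodnikova et al. (2009), Valiant & Valiant (2011) and Wu & Yang (2019). Niles-Weed & Rigollet (2022) place discrete hard instances at random locations to bound the error of Wasserstein estimation. Here the two hard instances are perturbations of an arbitrary population and of its own empirical distribution, so the discrepancy never has to be computed. Lemma 10 combines the quadratic statistic of Chan et al. (2014) with a smoothed extrapolation similar to that of Orlitsky et al. (2016).

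## Appendix B. Detailed Proofs of Theoretical Results

### B.1 Proof of Theorem 2(i)

Suppose first that $\eta m\le1$. Then $\Phi(m,\eta)\ge m^2\log2$. Take $P^0=P$ and $P^1=\widehat P_N$. The $m$ draws from $\widehat P_N$ use distinct sample indices except with probability at most $m^2/(2N)$, and given distinct indices they are i.i.d. from $P$. This proves the claim in this case.

Now let $\eta m>1$, and set
$$\gamma_1=\frac\gamma5,\qquad n=\frac{8m}{\gamma_1},\qquad K=\Big\lceil\log_2\frac{2\eta n}{\gamma_1}\Big\rceil,\qquad\Lambda=\frac K{12n},\qquad\theta=\frac{24nK}N .$$
We have $K=O_\gamma(\log(1+\eta m))$ and $\Phi(m,\eta)\ge\eta^{-2}\log2$. Hence, for $C_\gamma$ large enough,
$$\theta+N^{-1/2}\le\gamma_1\eta.\tag{3}$$
Also $1/(N\Lambda)\le\theta\le1$, so $1/N\in[0,\Lambda]$. Below, $\|\cdot\|$ denotes the total mass of the variation of a signed measure.

**Step 1: matching moments.** Markov's polynomial inequality states that $\|g'\|_\infty\le2K^2\Lambda^{-1}\|g\|_\infty$ on $[0,\Lambda]$ for polynomials $g$ of degree at most $K$. Therefore
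$$|g(1/N)-g(0)|\le\theta\|g\|_\infty .$$
The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. So there are finitely supported nonnegative measures $\rho_0,\rho_1$ on $[0,\Lambda]$ such that $\|\rho_0\|+\|\rho_1\|\le\theta$ and $g(1/N)-g(0)=\int g\,d(\rho_0-\rho_1)$ for all these $g$.

With $\delta_w$ the point mass at $w$, put
$$\nu_0=\delta_0+\rho_0,\qquad\nu_1=\delta_{1/N}+\rho_1 .$$
Their moments of orders $0,\dots,K$ agree. For $r>K$,
$$\Big|\int w^r\,d(\nu_0-\nu_1)\Big|\le N^{-r}+\theta\Lambda^r\le2\theta\Lambda^r.\tag{4}$$

**Step 2: the random distributions.** Build a random measure $M_i$ from $\nu_i$ as follows. Start with $\nu_i(\{0\})P$. For each $w>0$ in the support of $\nu_i$, add a $\mathrm{Poi}(\nu_i(\{w\})/w)$ number of atoms of mass $w$, at locations drawn from $P$. All choices are independent.

By superposition of Poisson processes, the summands of $\nu_i$ may be treated separately:

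- The summand $\rho_i$ contributes a measure of expected mass $\|\rho_i\|$.
- The summand $\delta_0$ contributes $P$.
- The summand $\delta_{1/N}$ contributes $N^{-1}\sum_{l\le N'}\delta_{X_l}$, where $N'\sim\mathrm{Poi}(N)$ and $X_1,X_2,\dots$ are i.i.d. from $P$.

Define $\widehat P_N$ from $X_1,\dots,X_N$, and write $R_0=P$ and $R_1=\widehat P_N$. By (3),
$$\mathbb E\|M_i-R_i\|\le\theta+N^{-1/2}\le\gamma_1\eta .$$
So the event $E_i=\{\|M_i-R_i\|\le\eta\}$ has probability at least $1-\gamma_1$. Set $P^i=M_i/\|M_i\|$ on $E_i$, and $P^i=R_i$ otherwise. On $E_i$ we have $\|M_i\|\ge1/2$ and
$$2\,\mathrm{TV}(P^i,R_i)\le\big|1-\|M_i\|\big|+\|M_i-R_i\|\le2\eta .$$
Thus $P^i\in\mathcal B_\eta(R_i)$ always.

**Step 3: Poisson samples.** Given $M_i$, draw a Poisson process with intensity $nM_i$. Group its points into clusters according to the atom that produced them. Each point produced by $\nu_i(\{0\})P$ is a cluster of its own.

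By Poisson thinning, the numbers of clusters of sizes $j=1,2,\dots$ are, unconditionally, independent Poisson variables with means
$$a_{i,j}=\frac nj\int e^{-nw}\frac{(nw)^{j-1}}{(j-1)!}\,\nu_i(dw).$$
Given these numbers, the cluster locations are i.i.d. from $P$, for both values of $i$. Since $\mathrm{TV}(\mathrm{Poi}(a),\mathrm{Poi}(b))\le|a-b|$, the laws of the two processes differ in total variation by at most $\sum_j|a_{0,j}-a_{1,j}|$.

Bound $1/j$ by $1$ and expand $e^{-nw}$. The terms of total degree $r\le K$ cancel. The absolute coefficients of $w^r$, summed over $j$, total $(2n)^r/r!$. By (4) and $r!\ge(r/e)^r$,
$$\sum_j|a_{0,j}-a_{1,j}|\le2n\theta\sum_{r>K}\frac{(K/6)^r}{r!}\le2n\theta\sum_{r>K}(e/6)^r\le2n\eta\,2^{-K}\le\gamma_1 .$$

**Step 4: a fixed sample size.** List each process in uniformly random order and keep the first $m$ points. If there are fewer, return a fixed default. On $E_i$, the number of points is Poisson with mean at least $n/2$. By Chebyshev's inequality it is below $m$ with probability at most $8/n\le\gamma_1$. Otherwise the retained points are i.i.d. from $P^i$.

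Each output law is therefore within $2\gamma_1$ of $\mathbb E[(P^i)^{\otimes m}]$. By Step 3 the two output laws are within $\gamma_1$ of each other. The total is $5\gamma_1=\gamma$. ∎

### B.2 Proof of Lemma 3

Apply Theorem 2(i) independently to each coordinate with $\gamma=\alpha/(2k)$. This gives $\mathbf P^0\in\mathcal B_\eta(\mathbf P)$ and $\mathbf P^1\in\mathcal B_\eta(\widehat{\mathbf P}_N)$ whose averaged sample laws are within $\alpha/2$ in total variation.

The average rejection probability is at most $\alpha$ under $\mathbf P^0$, and hence at most $3\alpha/2$ under $\mathbf P^1$. On the event $E$ in the statement, $\mathbf P^1\in\mathcal A$. Thus $(1-\alpha)\Pr(E)\le3\alpha/2$, which gives $\Pr(E)\le2\alpha$. ∎

### B.3 Proof of Theorem 4

We may assume that $m^*(\delta)$ and $\omega=\omega(\eta)$ are finite. Amplify the tests of Definition 1 to errors $\alpha=1/12$. Fix $\mathbf P$ and write $t=d(\mathbf P)$.

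First take the test at tolerance $\epsilon=t+\omega$. The ball $\mathcal B_\eta(\mathbf P)$ lies in its null. If $d(\widehat{\mathbf P}_N)\ge t+\delta+2\omega$, then $\mathcal B_\eta(\widehat{\mathbf P}_N)$ lies in its alternative. By Lemma 3, this event has probability at most $1/6$ for every $N\ge C_k\Phi(m^*(\delta),\eta)$.

Next take the test at tolerance $\epsilon=t-\omega-\delta$. Now $\mathcal B_\eta(\mathbf P)$ lies in the alternative. If $d(\widehat{\mathbf P}_N)\le t-\delta-2\omega$, then $\mathcal B_\eta(\widehat{\mathbf P}_N)$ lies in the null. Lemma 3, applied with the two decisions exchanged, bounds this probability by $1/6$.

Adding the two bounds proves the first claim. For (2), use it with gap $\delta/2$ and $\eta=\delta/(4L)$, together with (1). ∎

### B.4 An Estimator for $F_\lambda$

We allow $Q$ to be the zero measure. Write $s_x=p_x+q_x$.

The derivative of $(p-q)^2/(p+q+\lambda)$ in $p$ is $2t-t^2\in[-3,1]$, where $t=(p-q)/(p+q+\lambda)$. This interval has length $4$. So $F_\lambda$ is $1$-Lipschitz in total variation in each argument that ranges over probability distributions.

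**Lemma 10.** *Let $n,\lambda>0$ and $K\ge1$. From a $\mathrm{Poi}(2n)$ number of observations from each distribution, one can compute $\widehat F$ with*
$$|\mathbb E\widehat F-F_\lambda|\le\frac6{Kn\lambda}F_\lambda,\qquad\operatorname{Var}\widehat F\le\frac{Ce^{2K}}n\sum_x\frac{s_x^2}{s_x+1/n}.$$

*Proof.* Poisson splitting gives independent counts $X_x\sim\mathrm{Poi}(np_x)$, $Y_x\sim\mathrm{Poi}(nq_x)$ and $Z_x\sim\mathrm{Poi}(ns_x)$. Put $\ell=n\lambda$ and
$$S(z)=\frac{\sin\sqrt z}{\sqrt z}=\sum_{r\ge0}\frac{(-z)^r}{(2r+1)!},\qquad W(v)=\frac1{v+\ell}\Big(1-e^{-(v+\ell)}\frac{S(Kv)}{S(-K\ell)}\Big).$$
Since $|S|\le1$ on $[0,\infty)$ and $S(-K\ell)\ge K\ell/6$,
$$|(v+\ell)W(v)-1|\le\frac6{K\ell}\qquad(v\ge0).\tag{5}$$

We construct an unbiased estimator of $W$. Write
$$W(v)=\int_0^1e^{-t(v+\ell)}dt+e^{-v}G(v),\qquad G(z)=e^{-\ell}\,\frac{S(-K\ell)-S(Kz)}{S(-K\ell)\,(z+\ell)}.$$
The function $G$ is entire. For $Z\sim\mathrm{Poi}(v)$ it follows that $\mathbb Eh(Z)=W(v)$, where
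$$h(j)=\int_0^1e^{-t\ell}(1-t)^j\,dt+G^{(j)}(0).$$

Dividing the power series term by term, the coefficient of $z^j$ in $(S(-K\ell)-S(Kz))/(z+\ell)$ has absolute value at most
$$\sum_{i\ge0}\frac{K^{j+1+i}\ell^i}{(2j+2i+3)!}\le\frac{K^{j+1}}{(2j+2)!}\,S(-K\ell).$$
Using $(2r)!\ge2^r(r!)^2$ with $r=j+1$, we obtain $|G^{(j)}(0)|\le2^{-j-1}e^K$. Consequently
$$|h(j)|\le\frac{Ce^K}{j+1},\qquad|h(j+1)-h(j)|\le\frac{Ce^K}{(j+1)^2}.$$

We use two standard facts about $Z\sim\mathrm{Poi}(v)$. The first is $\mathbb E(1+Z)^{-r}\le C_r(1+v)^{-r}$. The second is the Poincaré inequality $\operatorname{Var}h(Z)\le v\,\mathbb E(h(Z+1)-h(Z))^2$. They give
$$\mathbb Eh(Z)^2\le\frac{Ce^{2K}}{(1+v)^2},\qquad\operatorname{Var}h(Z)\le\frac{Ce^{2K}}{(1+v)^3}.$$

Let $V_x=(X_x-Y_x)^2-X_x-Y_x$ and $v_x=ns_x$. The Poisson moment formulas give
$$\mathbb EV_x=n^2(p_x-q_x)^2\le v_x^2,\qquad\operatorname{Var}V_x=4n^3(p_x-q_x)^2s_x+2v_x^2\le4v_x^2(1+v_x).$$
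Define $\widehat F=(4n)^{-1}\sum_xV_xh(Z_x)$. Only finitely many terms are nonzero. The bias bound follows from (5). By independence,
$$\operatorname{Var}(V_xh(Z_x))=\operatorname{Var}V_x\;\mathbb Eh(Z_x)^2+(\mathbb EV_x)^2\operatorname{Var}h(Z_x)\le Ce^{2K}\frac{v_x^2}{1+v_x}.$$
Summing over $x$ proves the variance bound. ∎

A fixed sample of size $\lceil4n\rceil$ from each distribution supplies the Poisson samples except with probability at most $1/n$, by Chebyshev's inequality.

### B.5 Proof of Theorem 2(ii)

Set
$$\tau=\max(\eta,1/m)\le c,\qquad n=m/4,\qquad K=1+\tfrac12\log(\tau m),\qquad\lambda=\frac{12}{Kn},$$
and write $F(R)=F_\lambda(R,0)$. Since $\lambda\le12/n$, the sum in the variance bound of Lemma 10 is at most $48F$. Hence
$$F/2\le\mathbb E\widehat F\le3F/2,\qquad\operatorname{Var}\widehat F\le C\tau F .$$

We have $\Phi(m,\eta)\le2Km/\tau$, so $N\lambda\le96c/\tau$. Every atom of an $N$-point empirical distribution $R$ has mass at least $1/N$. Therefore
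$$F(R)\ge\frac1{4(1+N\lambda)}\ge a:=\frac\tau{400c}.$$
Choose $P$ uniform on so many points that $F(P)\le\tau$. By the Lipschitz bound, $F\le2\tau$ on $\mathcal B_\eta(P)$. For small $c$, it also gives $F\ge a/2$ on every $\mathcal B_\eta(R)$.

Reject when $\widehat F\ge a/8$. By Chebyshev's inequality, the error is $O(\tau^2/a^2)=O(c^2)$ when $F\le2\tau$, and $O(\tau/a)=O(c)$ when $F\ge a/2$. Running out of observations has probability at most $4/m\le4c$. Both errors are below $1/4$ for small $c$. ∎

### B.6 Proof of Theorem 5

Suprema and truncations preserve Lipschitz bounds, so $d_\beta$ is $2$-Lipschitz. It is symmetric, takes values in $[0,1/2]$, and is positive exactly when $P\ne Q$.

**Upper bound on $m^*$.** We may assume $\epsilon\ge0$ and $\epsilon+\delta\le1$, since otherwise one hypothesis is empty. Put $u=\epsilon+\delta/2$.

If $d_\beta\le\epsilon$, then $F_{\lambda(u)}\le\epsilon$, because $u>\epsilon$. If $d_\beta\ge\epsilon+\delta$, the supremum defining $d_\beta$ is approached along values $u'>u$. The function $\lambda(\cdot)$ is increasing and $F_\lambda$ is nonincreasing in $\lambda$, so $F_{\lambda(u)}\ge\epsilon+\delta$.

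Apply Lemma 10 with $\lambda=\lambda(u)$, $K=K(\delta)$ and $n=A\delta^{-\beta}$, where $A$ is large and depends only on $\beta$. Since $\sum_xs_x=2$,
$$\operatorname{Var}\widehat F\le Ce^{2K}/n\le C\delta^2/A .$$
Since $u\ge\delta/2$, we have $K(u)\le C_\beta K(\delta)$, and hence
$$Kn\lambda=A\Big(\frac u\delta\Big)^\beta\frac{K(\delta)}{K(u)}\ge c_\beta A\,\frac u\delta .$$
For large $A$, the relative bias is thus at most $\delta/(8u)$. Using $\epsilon+\delta\le2u$, we get $\mathbb E\widehat F\le\epsilon+\delta/4$ under the null and $\mathbb E\widehat F\ge\epsilon+3\delta/4$ under the alternative. Reject when $\widehat F\ge\epsilon+\delta/2$. Chebyshev's inequality gives $m^*(\delta)\le C_\beta\delta^{-\beta}$.

**Lower bound on $N^*$.** Let $\delta\le1/4$ and $N\le1/(4\delta\lambda(\delta))$. Take $P=Q$ uniform on so many points that all $2N$ observations are distinct with probability above $1/2$. On that event,
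$$F_{\lambda(\delta)}(\widehat P_N,\widehat Q_N)=\frac1{2(1+N\lambda(\delta))}\ge\delta .$$
Then $d_\beta(\widehat P_N,\widehat Q_N)\ge\delta$, although $d_\beta(P,Q)=0$. So $N^*(\delta)\ge K(\delta)\delta^{-\beta-1}/4$.

These two bounds prove the case $\beta=2$. For $\beta>2$ we have $K(\delta)\asymp\log(1/\delta)$. Then (2) and the upper bound on $m^*$ give, for small $\delta$,
$$c_\beta\,\delta^{-\beta-1}\log\frac1\delta\le N^*(\delta)\le C_\beta\,\frac{m^*(\delta/2)}\delta\log\frac1\delta\le C_\beta'\,\delta^{-\beta-1}\log\frac1\delta .$$
This determines the orders of both $N^*$ and $m^*$. ∎

### B.7 Proof of Theorem 6

(a) Convexity gives $\mathbb Ed(\widehat{\mathbf P}_N)\ge d(\mathbf P)$. Changing one of the $kN$ observations changes $d(\widehat{\mathbf P}_N)$ by at most $L/N$. By McDiarmid's inequality, $d(\widehat{\mathbf P}_N)$ falls more than $r_N$ below its mean with probability at most $\exp(-2Nr_N^2/(kL^2))=\alpha$.

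(b) Regard a failure to declare "close" as a rejection, and take $\mathcal A=\{d\ge\epsilon\}$. If $d(\widehat{\mathbf P}_N)\ge\epsilon+L\eta$, then $\mathcal B_\eta(\widehat{\mathbf P}_N)\subseteq\mathcal A$. Lemma 3 bounds the probability of this event by $2\alpha$. ∎

### B.8 Proofs of Corollaries 7–9

**Corollary 7.** Fix $P$, and reject when the estimate is more than $\delta$ from $T(P)$. The rejection probability is at most $\alpha$ on $\mathcal B_\eta(P)$. If $T(\widehat P_N)$ is more than $2\delta$ from $T(P)$, the triangle inequality makes it at least $1-\alpha$ throughout $\mathcal B_\eta(\widehat P_N)$. Apply Lemma 3. ∎

**Corollary 8.** Amplify the test to errors $1/12$ and set $\eta=\epsilon/L$. The ball $\mathcal B_\eta(P,P)$ lies in the null. On the assumed event, $\mathcal B_\eta(\widehat P_N,\widehat P'_N)$ lies in the alternative. That event has probability above $1/6$, so Lemma 3 forces $N<C\Phi(m,\eta)$.

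The bound $\Phi(m,\eta)\le m^2$ gives the first term. The second term is immediate if $\eta=0$ or $m>N$. Otherwise it follows from $\Phi(m,\eta)\le(m/\eta)\log(1+N)$. ∎

**Corollary 9.** Each of $\|\mu_P\|^2$, $\|\mu_Q\|^2$ and $\langle\mu_P,\mu_Q\rangle$ is the integral of $\kappa\in[0,1]$ against a product distribution. Each therefore changes by at most $2\eta$ on $\mathcal B_\eta(P,Q)$.

The numerator $a$ of NAMMD thus changes by at most $8\eta$, and its denominator $b$ by at most $4\eta$. Since $0\le a\le2\le b$ for every pair,
$$\Big|\frac ab-\frac{a'}{b'}\Big|\le\frac{|a-a'|}b+\frac{a'}{b'}\,\frac{|b-b'|}b\le6\eta .$$
A difference of two such terms is $12$-Lipschitz. Averages, suprema and infima preserve Lipschitz constants, so Theorem 4 applies. ∎

## Appendix C. Limitation Statement

The results concern procedures that are valid for all distributions on the sample space. They do not restrict tests that assume a Gaussian or smooth model, since such models exclude empirical distributions.

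Inequality (2) compares sample sizes at gaps that differ by a constant factor. Its factor $1/\delta$ is necessary in general but not for every discrepancy. For the Wasserstein distance, the specialized bound of Niles-Weed & Rigollet (2022) is stronger as $\delta\to0$. At $\beta=2$, Theorem 5 matches (2) only up to the logarithm.

All bounds count samples. Computing an empirical discrepancy, particularly one that optimizes over kernels, may be expensive.
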